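# Hereditary Budget Tests under Routing Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for nonmonotone submodular maximization usually access their constraint as an independence system. Routing costs are NP-hard to evaluate, so a routing budget is checked by an approximate solver, and the sets that the solver accepts need not be closed under subsets. We ask whether an accurate solver can always be replaced by an accurate test that is closed under subsets. Unless NP = RP, it cannot. For both Steiner trees and TSP tours with required stops and $n$ optional items, we construct instances on which every set of items can be routed within a factor $1+n^{-1+\delta}$ of optimal in polynomial time. Yet every polynomial-time independence system containing the feasible sets must exceed the budget by an absolute constant factor. Thus a routing cost can have a PTAS but no monotone PTAS. The exponent is sharp, since error $n^{-1-\delta}$ can always be repaired. With a single depot as the only required stop, we show that heredity can raise the over-budget from $\theta$ to $\Omega(\sqrt\theta)$.

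## 1 Introduction

Submodular maximization under a routing budget models tasks such as data collection by a robot and task offloading along a multicast tree. Let $\rho(S)$ be the least cost of serving a set $S$ of items. The sets with $\rho(S)\le\mathbf c$ form an independence system, which is the structure that nonmonotone algorithms such as [2] rely on. However, membership in this system is NP-hard to decide.

Zhang, Li, Wu and Sun [1] therefore use a $(1+\theta)$-approximate solver $\tilde\rho$ and the family
$$\mathcal I_{\tilde\rho}=\{S:\tilde\rho(S)\le(1+\theta)\mathbf c\}.$$
Their Theorem 1 states that this is again an independence system. That can fail when $\tilde\rho$ is not monotone (Section 3.2). One would expect a better-designed solver to remove the difficulty, which raises the following question.

> If routing costs can be approximated within $1+\theta$, is there a polynomial-time independence system that contains all feasible sets and exceeds the budget by about $\theta\mathbf c$?

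We show that the answer changes at $\theta\approx1/n$.

- It is yes if $\theta=O(c^{\min}/\mathbf c)$, where $c^{\min}$ is the least visiting cost. Also, whatever the visiting costs, $\theta=o(1/n)$ gives a vanishing over-budget (Theorem 1).
- Our main result is that $\theta=n^{-1+\delta}$ can force a constant over-budget unless NP = RP, even when $c^{\min}/\mathbf c=\Theta(1/n)$ (Theorem 5). This holds for trees and for tours, against algorithms that see the whole graph.
- Those instances have many required stops. With a single depot we prove a separation of $\theta$ versus $\Omega(\sqrt\theta)$ (Theorem 6).

Section 2 reviews earlier work and Section 3 states the problem. Section 4 gives a three-stage construction, Section 5 derives the lower bounds, and Section 6 concludes.

## 2 Related Work

Table 1 lists bounds on the *stretch*, the factor by which an accepted set may exceed the budget.

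**Table 1.** Polynomial-time hereditary tests. The lower bounds assume NP ≠ RP.

| source | what is available | stretch |
|---|---|---|
| [5, 6] | any graph | $2$ for trees, $3/2$ for tours |
| Theorem 1, after [7] | solver with error $n^{-1-\delta}$ | $1+o(1)$ |
| Theorem 5 | solver with error $n^{-1+\delta}$ | $1+\Omega(1)$ is necessary |
| Theorem 6 | one depot, test of stretch $1+\theta$ | $1+\Omega(\sqrt\theta)$ is necessary |

### 2.1 Evaluating Routing Costs

**Approximate solvers.** Zhang and Vorobeychik [3] use approximate routing costs inside a greedy algorithm for monotone objectives. Nonmonotone objectives are treated in [1].

**Structured surrogates.** The cut linear program is monotone in the terminal set. It is within a factor $2$ of the optimum for trees and $3/2$ for tours [5, 6]. Constant stretch is therefore always attainable, and Theorem 5 is optimal up to the value of its constant. A submodular surrogate for the Steiner cost loses a factor $\Theta(\log n)$ [8]. That obstruction is structural, whereas ours is purely computational, since $\rho$ itself is monotone.

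### 2.2 Restoring Monotonicity

**Size corrections.** Tardos [7] makes a very accurate approximation monotone by adding a term that grows with the input set. Theorem 1(b) is the multiplicative form of her idea.

**Black-box lower bounds.** The closest earlier results are exponential query lower bounds for local monotonicity filters [9, 10], for restoring monotonicity while preserving an expected value [11], and for transformations in mechanism design [12]. They hide information in an oracle. They do not apply to a routing cost given by a graph, where an algorithm can ignore the solver and design another. Our hidden inclusion between two sets resembles the one in [11], but it is hidden by an NP witness. We know of no earlier separation between approximation and monotone approximation for Steiner tree or TSP costs.

## 3 Preliminaries and Problem Statement

### 3.1 Routing-based Cost Function

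An instance consists of:

- a connected undirected graph with positive edge lengths;
- a nonempty set $R$ of required stops;
- a set $\Omega$ of $n$ other vertices, the items, with visiting costs $c_s\ge c^{\min}\ge0$;
- a budget $\mathbf c$.

A *route for* $S\subseteq\Omega$ is a tree or, in the tour version, a closed walk that contains $R\cup S$. With $r^*(S)$ the least length of such a route, put
$$\rho(S)=\sum_{s\in S}c_s+r^*(S).$$
We assume $\rho(\emptyset)\le\mathbf c$. The examples in [1] have a single depot, $|R|=1$. A larger $R$ describes the same problem after some items have been committed.

A *$(1+\theta)$-solver* is a deterministic polynomial-time algorithm that returns, for every $S$, a route of total cost $\tilde\rho(S)\le(1+\theta)\rho(S)$.

### 3.2 Problem Definition and Example

A *test of stretch $\beta$* for a class of instances is a polynomial-time algorithm that receives an instance and a set $S$. It accepts if $\rho(S)\le\mathbf c$ and rejects if $\rho(S)>\beta\mathbf c$. It is *hereditary* if, on each instance of the class, the accepted sets are closed under subsets.

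Our lower bounds also cover randomized tests that err with probability at most $1/3$. For these, heredity only requires the acceptance probability to be nonincreasing in $S$.

**Example.** Join a depot and three items pairwise by edges of length $1.9$. Join a fourth item to all of them by edges of length $1$. Let each visiting cost be $0.1$ and let $\mathbf c=2.5$. The KMB solver [4] used in [1] has $\theta=1$. It reports cost $4.4$ for all four items and $6.0$ for the first three. The threshold is $5$, so $\mathcal I_{\tilde\rho}$ is not an independence system.

### 3.3 When the Problem Is Easy

**Theorem 1.** *Let $\tilde\rho$ be a $(1+\theta)$-solver.*

*(a) If $\theta\mathbf c\le r\,c^{\min}$ for a fixed integer $r\ge1$, there is a hereditary test of stretch $1+\theta$ making at most $(n+1)^{r-1}$ solver calls. For $r=1$ it accepts exactly $\mathcal I_{\tilde\rho}$.*

*(b) There is always a hereditary test of stretch $(1+\theta)^{n+1}$.*

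*Proof.* (a) Accept $S$ if every $S'\subseteq S$ with $|S\setminus S'|<r$ lies in $\mathcal I_{\tilde\rho}$. This has stretch $1+\theta$. If $S$ is accepted and $S'\subseteq S$ has $|S\setminus S'|\ge r$, then $\rho(S')\le\rho(S)-r\,c^{\min}\le\mathbf c$, so $S'\in\mathcal I_{\tilde\rho}$ too. Hence $S$ is accepted exactly when all its subsets lie in $\mathcal I_{\tilde\rho}$, which is a hereditary condition.

(b) For $S'\subsetneq S$ we have $\tilde\rho(S')\le(1+\theta)\tilde\rho(S)$. Thus $(1+\theta)^{|S|}\tilde\rho(S)$ is nondecreasing. Accept when it is at most $(1+\theta)^{n+1}\mathbf c$. ∎

The condition in (a) also appears in [1, Corollary 1], where it controls the running time.

### 3.4 Tools

We use five known results.

**(F1) Unique solutions [13].** If a randomized polynomial-time algorithm finds, with probability at least $1/2$, the satisfying assignment of every CNF formula that has exactly one, then NP = RP.

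**(F2) PCP theorem [14].** For some constant $\eta>0$, a polynomial-time map turns CNF formulas into formulas with three distinct variables per clause. It preserves satisfiability. If the input is unsatisfiable, every assignment violates at least a $2\eta$ fraction of the output clauses. We take $1/\eta$ to be an integer that is at least $15$.

**(F3) List decoding [15].** There are polynomial-time encodings $\{0,1\}^\nu\to\{0,1\}^{\ell(\nu)}$ with the following property. Given a word, all messages whose encodings agree with it in at least $3/5$ of the positions can be listed in deterministic polynomial time. Reed–Solomon codes concatenated with Hadamard codes suffice.

**(F4) Assignment testers [16].** For some constant $\gamma>0$, a polynomial-time map turns a circuit with input $u$ into a 3-CNF formula in $u$ and auxiliary variables. Every accepted $u$ extends, in polynomial time, to a satisfying assignment. If $u$ has relative Hamming distance $\xi$ from the accepted inputs, every extension violates at least a $\gamma\xi$ fraction of the clauses.

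**(F5) Expanders [16, 17].** For some constant $D$ and every $N$, one can construct in time $\mathrm{poly}(N)$ a loopless $N$-vertex multigraph of maximum degree at most $D$ in which at least $\min(|U|,N-|U|)$ edges leave each vertex set $U$.

## 4 Our Construction

Stage-1 turns a formula into an easily computed set function that is monotone exactly when the formula is unsatisfiable. Stage-2 certifies its value by local constraints. Stage-3 turns those constraints into a routing instance.

### 4.1 Stage-1: Hiding an Inclusion

A *gap formula* $\phi$ has $\nu$ variables and $L\ge\nu$ clauses, each on three distinct variables, with $L$ a multiple of $2\ell(\nu)/\eta$. Either it is satisfiable, or every assignment violates at least $\tau=\eta L$ clauses.

By (F2), adding unused variables and repeating clauses cyclically, CNF formulas of size at most $N$ can be converted into gap formulas with common parameters $\nu,L=\mathrm{poly}(N)$.

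For $x\in\mathbb F_2^\nu$, let $\bar x\in\mathbb F_2^L$ be its encoding from (F3), repeated $L/\ell(\nu)$ times. This code is still list decodable from agreement $3/5$, by decoding each repetition. Let $x|_i\in\mathbb F_2^3$ be the restriction of $x$ to clause $i$.

The ground set is
$$E=([L]\times\mathbb F_2^2)\sqcup([L]\times\mathbb F_2^3),\qquad d=|E|=12L.$$
We view its first part as $L$ planes of four points each. For $x\in\mathbb F_2^\nu$ and $y\in\mathbb F_2^L$, define the *small set* $a(x,y)$ and the *large set* $b(x,y)$ by
$$a(x,y)=\{(i,(\bar x_i,y_i)):i\in[L]\}\cup\{(i,x|_i):i\in[L]\},$$
$$b(x,y)=\{(i,(\sigma,\bar x_i\sigma+y_i)):i\in[L],\ \sigma\in\mathbb F_2\}\cup\{(i,\alpha):\alpha+x|_i\text{ satisfies clause }i\}.$$
In each plane, a small set has a point and a large set has a line. A *random* small or large set is obtained from a uniform pair $(x,y)$.

The clause part follows the monotone encoding of constraint satisfaction in [18]. The point–line pair is the standard oblivious-transfer correlation. Here it ensures that an arbitrary set can be decoded against either the small sets or the large sets.

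**Theorem 2.** *There is a function $A_\phi:2^E\to\{0,\dots,\tau\}$, computable in polynomial time from $\phi$ and its argument, with the following properties.*

*(a) Adding one element changes $A_\phi$ by at most $1$.*

*(b) $A_\phi$ equals $\tau$ on small sets and $0$ on large sets.*

*(c) If $\phi$ is unsatisfiable, $A_\phi$ is nondecreasing.*

*(d) If $\phi$ is satisfiable, a random small set and a random large set can be coupled so that the first is always contained in the second.*

*Proof.* Call a plane *crowded* for $X\subseteq E$ if $X$ contains at least two of its points. With $a$ ranging over small sets and $b$ over large sets, put
$$p(X)=\max\{0,\ \tau-\min_a|a\setminus X|\},\qquad q(X)=\min\{\tau,\ \min_b|X\setminus b|\},$$
$$g(X)=\#\{\text{crowded planes}\}-L/2.$$
All three functions are nondecreasing and change by at most $1$ per element. Define
$$A_\phi=\max\{\min(p,\tau-g),\ \min(q,\tau+g)\}.$$
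Its values lie in $\{0,\dots,\tau\}$, and (a) holds. We have $A_\phi=p$ when $g\le-\tau$, and $A_\phi=q$ when $g\ge\tau$. Small sets have $g=-L/2$ and large sets have $g=L/2$, which gives (b).

For (c), the set $a(x,y)\setminus b(x',y')$ contains an element for every clause violated by $x+x'$. Hence $\tau\le|a\setminus b|\le|a\setminus X|+|X\setminus b|$ for all $a,b,X$, and so $p\le q$. It follows that
$$A_\phi=\max\{p,\ \min(q,\tau+g)\}.$$
Indeed, this is immediate for $g\le0$, and both sides equal $q$ for $g\ge0$. The right side is nondecreasing.

For (d), let $w$ satisfy $\phi$. Put $x'=x+w$ and $y'_i=y_i+\overline{x'}_i\,\bar x_i$. The map $(x,y)\mapsto(x',y')$ is a bijection, and $a(x,y)\subseteq b(x',y')$.

It remains to compute $p$ when $g<\tau$, and $q$ when $g>-\tau$.

Suppose $g<\tau$. Then the number $k$ of uncrowded planes is at least $L/3$. In each of them, read the first coordinate of the point of $X$, or $0$ if there is no point. Fill the remaining positions either all with $0$ or all with $1$, obtaining two words. If $|a(x,y)\setminus X|<\tau$, at least $k-\tau$ of the bits read agree with $\bar x$. One of the two words therefore agrees with $\bar x$ in at least
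$$k-\tau+\frac{L-k}{2}\ \ge\ \frac{2L}{3}-\frac{L}{15}=\frac{3L}{5}$$
positions. List decoding finds every such $x$. For each listed $x$, the best $y$ is chosen plane by plane. This determines $p$.

Suppose $g>-\tau$. Then at least $L/3$ planes are crowded. In each of them, read the slope if the points of $X$ form a nonvertical line, and read $0$ otherwise. If $|X\setminus b(x,y)|<\tau$, then in all but $\tau$ crowded planes the points of $X$ are exactly the line of $b(x,y)$, whose slope is $\bar x_i$. The same decoding determines $q$. ∎

### 4.2 Stage-2: A Certificate of Linear Size

An assignment tester for $A_\phi$ may be much larger than $E$, and its routing cost would swamp the effect of the items. We therefore replace each element by $T$ copies.

For $t\in\{0,\dots,T\}^E$, consider the Lovász extension
$$F_\phi(t)=\sum_{\lambda=1}^TA_\phi(\{e:t_e\ge\lambda\}).$$
It lies in $[0,\tau T]$, is $1$-Lipschitz in the $\ell_1$ norm, and is nondecreasing when $\phi$ is unsatisfiable. There are at most $d+1$ distinct level sets, so it is computable in time $\mathrm{poly}(d,\log T)$.

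For $Z\subseteq E\times[T]$, let $F_\phi(Z)$ be its value at the vector that counts the copies of each $e$ in $Z$. In particular, $F_\phi(X\times[T])=T\,A_\phi(X)$.

The formulas below have two disjoint sets of special variables, the *inputs* and the *priced* variables. The *price* of an assignment is its number of true priced variables. Clauses are nonempty, have no repeated variable, and are counted with multiplicity.

**Theorem 3.** *There are absolute integer constants $h,\Gamma\ge1$ such that, with $T=d^h-1$, one can construct from $\phi$ in polynomial time a CNF formula $\Psi_\phi$ as follows. It has at most $\Gamma dT$ variables, each occurring at most $\Gamma$ times, and its inputs are indexed by $E\times[T]$.*

*(a) For every $Z$, one can find in polynomial time a satisfying assignment with true input set $Z$ and price $F_\phi(Z)$.*

*(b) An assignment with true input set $Z$ that violates $\mu$ clauses has price at least $F_\phi(Z)-\Gamma\mu$.*

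*Proof.* **Registers.** A register has $d-1$ bits of weight $d^j$ for each $0\le j<h$. Its value is the total weight of its true bits, so the possible values are exactly $0,\dots,T$. Take registers $t_e$ and $t'_e$ for each $e\in E$. Together they have $N=2dh(d-1)$ bits, each of weight at most $W=d^{h-1}$. Note that $NW\le2hdT$.

Apply (F4) to a circuit that checks $\sum_et'_e=F_\phi(t)$. The result has at most $(dh)^\kappa$ clauses, where $\kappa$ does not depend on $h$. Fix $h$ so large that $(dh)^\kappa\le d^{h-1}$ for all $d\ge12$. Repeat all clauses equally often to get a formula $\Psi^0$ with between $NW$ and $2NW$ clauses.

If an assignment violates $\mu_0$ clauses of $\Psi^0$, its register bits are within Hamming distance $\mu_0/(\gamma W)$ of an accepted input. One bit changes $\sum_et'_e-F_\phi(t)$ by at most $W$. Hence
$$\sum_et'_e\ge F_\phi(t)-\mu_0/\gamma.\tag{1}$$

**Clouds.** As in [17], replace each variable by a cloud containing one copy per occurrence. For a register bit of weight $\omega$, add $\omega$ more copies to its cloud, called *outlets*. Impose equality along the edges of an expander (F5) on each cloud.

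Each register now has $T$ outlets. The outlets of the registers $t'_e$ are the priced variables. Denote the outlets of $t_e$ by $u_{e,1},\dots,u_{e,T}$.

**Counting.** For each $e$, introduce inputs $z_{e,1},\dots,z_{e,T}$ and an expander on $[T]$. Give each of its edges two Boolean flow variables, one per direction. At vertex $i$ require
$$\text{outflow}-\text{inflow}=z_{e,i}-u_{e,i}.\tag{2}$$
This constraint involves at most $2D+2$ variables, so it takes a constant number of clauses. The resulting formula $\Psi_\phi$ has $O(dT)$ variables and bounded occurrence.

For (a), let $t$ be the count vector of $Z$. Choose $t'$ with sum $F_\phi(t)$, which is possible since $\tau T\le dT$. Extend by (F4) and give all copies their intended values. For each $e$, the supplies in (2) lie in $\{-1,0,1\}$ and sum to zero. The net supply of any $U\subseteq[T]$ is therefore at most $\min(|U|,T-|U|)$. By (F5) and integral max-flow min-cut, the required flow exists and can be computed.

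For (b), give each original variable the majority value of its cloud, and let $t,t'$ be the resulting register values. By expansion, at most $\mu$ copies in total differ from their majority. So the majority assignment violates at most $2\mu$ clauses of $\Psi^0$, and
$$\text{price}\ge\sum_et'_e-\mu,\qquad\sum_e\Big|t_e-\sum_iu_{e,i}\Big|\le\mu.$$
A violated equation (2) is wrong by at most $D+1$. Summing these equations gives
$$\sum_e\Big|\sum_iz_{e,i}-\sum_iu_{e,i}\Big|\le(D+1)\mu.$$
By (1) and the Lipschitz property, the price is at least $F_\phi(Z)-(2/\gamma+D+3)\mu$. Take $\Gamma$ large enough. ∎

### 4.3 Stage-3: From Clauses to Routes

We adapt the textbook reductions to Steiner tree and to Hamiltonian cycle (for the latter, see [19]). Each item is placed where the route already passes when its variable is true.

**Theorem 4.** *Let $\Psi$ have $M\ge2$ variables, each occurring at most $\Gamma$ times, and let $0<\varepsilon\le1$ be rational. For either route type, one can construct in polynomial time a graph with lengths in $[1/2,2]$, a required set $R$, one item per input, and an integer $K$ with $M<|R|\le K\le18\Gamma M$, such that the following hold.*

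*(a) A satisfying assignment with true input set $S$ yields, in polynomial time, a route for $S$ of length $K+\varepsilon\cdot\mathrm{price}$.*

*(b) For every route for $S$, there are an integer $j\ge0$ and an assignment that makes the inputs in $S$ true and violates at most $3\Gamma j$ clauses, such that the route has length at least $K+j+\varepsilon\cdot\mathrm{price}$.*

*Proof.* Let $M'\le\Gamma M$ be the number of clauses.

**Case 1: Multicast trees.** Take a root $o$ and a vertex for every literal. Join each literal to $o$ by an edge of length $1$, except that the positive literal of a priced variable gets length $1+\varepsilon$. Add a stop for every variable and every clause, joined to its literals by edges of length $2$. These stops and $o$ form $R$. The items are the positive literals of the inputs. Put $K=M+2(M+M')$.

For (a), join the true literals to $o$ and attach each stop to a true literal.

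For (b), root the tree at $o$ and charge each other vertex for its parent edge. A stop pays $2$, and a literal pays at least the length of its edge to $o$. The tree contains a literal of every variable and of every clause. Let $j$ count the variables with both literals in the tree, and make a variable true exactly when its positive literal is in the tree. The length bound follows. Every violated clause contains one of those $j$ variables, so at most $\Gamma j$ clauses are violated.

**Case 2: Tours.** We first build a digraph. Order the variables cyclically. Variable $k$ has a hub $H_k$ and its own path $v_0,\dots,v_{3\Gamma}$, with arcs in both directions between consecutive nodes. Add arcs from $H_k$ to both ends of the path, and from both ends to $H_{k+1}$. Call $H_k\to v_0$ the *true arc* of $k$.

Each clause is a node $\chi$. If the $i$-th occurrence of $k$ lies in $\chi$, add the arcs $v_{3i-2}\to\chi\to v_{3i-1}$ if it is positive, and $v_{3i-1}\to\chi\to v_{3i-2}$ if it is negative.

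Now replace each node $x$ by an undirected path $x^{\rm in},x^{\rm mid},x^{\rm out}$, and each arc $x\to y$ by the edge $x^{\rm out}y^{\rm in}$. These $K=3((3\Gamma+2)M+M')$ vertices form $R$. All edges have length $1$, except that the true arcs of priced variables have length $1+\varepsilon$. The item of an input subdivides its true arc into two halves.

For (a), traverse the path of each true variable from $v_0$, and that of each false variable from $v_{3\Gamma}$. Visit each clause by a detour at one of its true occurrences.

For (b), cut the closed walk at every visit to $R$. Each piece traverses an original edge or makes a round trip to an item, so it has length at least $1$. Let there be $K+j$ pieces. Call a node *clean* if each of its three vertices is visited exactly once. At most $j$ nodes are not clean.

Call an arc *used* if the walk traverses its whole edge, in either direction. The walk passes the three vertices of a clean node consecutively. Such a node therefore has exactly one used incoming arc and one used outgoing arc. Two opposite arcs between clean nodes cannot both be used, since the walk would then be a $6$-cycle.

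Call variable $k$ *good* if $H_k$, $H_{k+1}$ and all its path nodes are clean. At most $2j$ variables are bad. Make a good variable true exactly when its true arc is used, and a bad variable true exactly when it is an input. The length bound follows. Every input in $S$ is true, because a round trip to its item would visit a required vertex twice and make the variable bad.

We claim that a used arc from the path of a good variable to a clause belongs to a true occurrence. By the mirror symmetry of the path, we may assume that $H_k\to v_0$ is used. Then $v_{3\Gamma}$ is entered from $v_{3\Gamma-1}$ and leaves to $H_{k+1}$. Consequently $v_0\to v_1$ is used.

Suppose that $v_{3i-3}\to v_{3i-2}$ is used, with $i<\Gamma$. If $v_{3i}\to v_{3i-1}$ were used too, then $v_{3i-2}$ and $v_{3i-1}$ could neither enter each other nor go back. Both would have to leave to a clause, but at most one has such an arc. Since $v_{3i}$ has only two neighbors, the arcs $v_{3i-1}\to v_{3i}\to v_{3i+1}$ are used. By induction, every $v_{3i-1}$ leaves to $v_{3i}$. No negative occurrence sends a used arc to its clause, which proves the claim.

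A clean clause has a used incoming arc, so it is satisfied unless it contains a bad variable. At most $j+2\Gamma j\le3\Gamma j$ clauses are violated. ∎

## 5 Hardness of Hereditary Tests

### 5.1 A Constant Gap

**Theorem 5.** *There is an absolute constant $\varepsilon_0>0$ such that, for every $\delta\in(0,1)$ and either route type, some class of instances with $c^{\min}/\mathbf c=\Theta(1/n)$ satisfies the following.*

*(a) It has a $(1+n^{-1+\delta})$-solver.*

*(b) Unless NP = RP, it has no hereditary test of stretch $1+\varepsilon_0$, even a randomized one.*

*Proof.* Put
$$\varepsilon=\frac1{3\Gamma^2},\qquad\zeta=\frac{\varepsilon\eta}{48},\qquad\varepsilon_0=\frac{\zeta}{19\Gamma^2}.$$

**The class.** Take gap formulas $\phi_1,\dots,\phi_m$ with common parameters, *at most one of which is satisfiable*, where $m=(dT)^{\lceil1/\delta\rceil}$. Apply Theorem 4 to the variable-disjoint union of the formulas $\Psi_{\phi_i}$. There are $n=mdT$ items, and $n\le K\le18\Gamma^2n$. Give each item visiting cost $\zeta$, and set $\mathbf c=K+\zeta n$.

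Number the vertices as constructed. Record the formulas in the edge lengths, $1$ or $2$, of a pendant path whose new vertices are neither items nor required. No shortest route enters this path, and the solver can read the formulas from the instance.

**The solver.** Write $S=(S_1,\dots,S_m)$ by blocks, and let $\Phi(S)=\sum_iF_{\phi_i}(S_i)$. Theorems 3(a) and 4(a) produce a route for $S$ of length $K+\varepsilon\Phi(S)$.

By Theorems 4(b) and 3(b), any route for $S$ has length at least
$$K+j+\varepsilon\big(\Phi(Z)-3\Gamma^2j\big)=K+\varepsilon\Phi(Z)$$
for some $Z\supseteq S$. All but at most one of the functions $F_{\phi_i}$ are nondecreasing, so $\Phi(Z)\ge\Phi(S)-\tau T$. Hence $r^*(S)\ge K\ge n$ and
$$K+\varepsilon\Phi(S)-\varepsilon\tau T\ \le\ r^*(S)\ \le\ K+\varepsilon\Phi(S).\tag{3}$$
The solver's additive error is at most $dT=n/m\le n^\delta$. This proves (a).

**Eliminating one formula.** Suppose a hereditary test of stretch $1+\varepsilon_0$ exists. For $0\le i\le m$, sample a set with independent blocks $S_k=X_k\times[T]$. Here $X_k$ is a random large set of $\phi_k$ for $k\le i$, and a random small set for $k>i$. Let $P_i$ be the probability that the test accepts.

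For $i=m$ we have $\Phi(S)=0$, so $\rho(S)\le\mathbf c$ and $P_m\ge2/3$.

For $i=0$ we have $\varepsilon\Phi(S)=\varepsilon m\tau T=4\zeta n$. Since $m\ge4$ and $\mathbf c\le19\Gamma^2n$, inequality (3) gives
$$\rho(S)\ge K+3\zeta n>(1+\varepsilon_0)\mathbf c.$$
Thus $P_0\le1/3$, and some increment $P_i-P_{i-1}$ is at least $1/(3m)$.

If $\phi_i$ is satisfiable, Theorem 2(d) couples sample $i-1$ inside sample $i$, so heredity gives $P_i\le P_{i-1}$. A positive increment therefore certifies that $\phi_i$ is unsatisfiable.

Estimate every $P_i$ within $1/(20m)$ by sampling. The index with the largest estimated increment has true increment at least $1/(3m)-1/(5m)>0$. We have identified an unsatisfiable $\phi_i$ in polynomial time, with exponentially small failure probability.

**Finding a unique solution.** Let $\psi$ be a CNF formula with exactly one satisfying assignment. Fix $\nu,L=\mathrm{poly}(|\psi|)$ large enough for $\psi$ with any prefix of its variables fixed. Then $m=\mathrm{poly}(|\psi|)$.

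We prune prefixes in the manner of [20]. Maintain fewer than $m$ distinct prefixes of equal length, one of which begins the solution. Extend each by one bit in both ways. While at least $m$ prefixes remain, choose $m$ of them and convert the corresponding restrictions of $\psi$ into gap formulas. At most one is satisfiable, so the elimination step discards a wrong prefix.

This uses at most $m$ eliminations per variable. At the end, check the remaining full assignments directly. By (F1), NP = RP. ∎

**Corollary 1.** *For trees and for tours, there is a class whose routing cost has a PTAS but, unless NP = RP, no polynomial-time nondecreasing estimate $\hat\rho$ with $\rho\le\hat\rho\le(1+\varepsilon_0)\rho$.*

*Proof.* For fixed $\theta>0$, the solver above has error at most $\theta$ on all but finitely many instances, and those can be solved exhaustively. An estimate $\hat\rho$ would give the hereditary test $\hat\rho(S)\le(1+\varepsilon_0)\mathbf c$. ∎

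### 5.2 A Single Depot

**Theorem 6.** *For every integer $B\ge1$ and either route type, some class with $|R|=1$ has a deterministic test of stretch $1+5/B^2$, which also returns a route within that bound when it accepts. Unless NP = RP, the class has no hereditary test of stretch $1+\varepsilon_0/(2B)$.*

*Proof.* Take the instances of Theorem 5 with $\delta=1/2$ and $m\ge B$. This excludes only finitely many instances. Keep one required vertex $o$ as the depot, choosing the root in the tree case. Turn $R'=R\setminus\{o\}$ into items of visiting cost $B$, and set $\mathbf c'=\mathbf c+B|R'|$. Note that $n\le|R'|\le\mathbf c$, where $n$ still counts the old items.

Write a new item set as $S\cup(R'\setminus U)$, with $S\subseteq\Omega$ and $U\subseteq R'$, and let $\rho'$ be its cost. Any route for it can be extended to cover $U$ with extra length at most $4|U|$. For trees, each stop is within distance $4$ of $o$. For tours, the original edges connect $R$ and have length at most $2$, so missing vertices can be added one at a time by round trips. Therefore
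$$\rho'-\mathbf c'\ge\rho(S)-\mathbf c-(B+4)|U|.\tag{4}$$

The solver of Theorem 5 satisfies $\tilde\rho(S)\le\rho(S)+n/B$ and $\tilde\rho(S)\le\mathbf c+n$. Accept exactly when
$$\tilde\rho(S)-\mathbf c-B|U|\le5n/B.$$
In that case, the solver's route serves the new set at cost at most $\mathbf c'+5n/B\le(1+5/B^2)\mathbf c'$.

Conversely, suppose $\rho'\le\mathbf c'$. If $|U|\ge n/B$, the left side of the acceptance condition is at most $0$. Otherwise (4) bounds it by $n/B+4|U|\le5n/B$. So the set is accepted.

Finally, restrict a hereditary test of stretch $1+\varepsilon_0/(2B)$ to sets with $U=\emptyset$. For these sets, $\rho'-\mathbf c'=\rho(S)-\mathbf c$. Since $\mathbf c'\le2B\mathbf c$, the restriction is a hereditary test of stretch $1+\varepsilon_0$ for the original instance. Theorem 5 gives NP = RP. ∎

### 5.3 Remark about the Over-budget

For trees and tours, linear programming caps the loss at a constant. General nondecreasing costs have no such cap. The proof of Theorem 1(b) applies to them, and its exponent is nearly optimal.

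**Corollary 2.** *Fix a rational $\theta>0$ and $\delta\in(0,1)$. Some class of nondecreasing cost functions can be approximated within $1+\theta$ in polynomial time but, unless NP = RP, has no hereditary test of stretch $(1+\theta)^{n^{1-\delta}}$.*

*Proof.* An instance is a list of $m=(2d)^{\lceil1/\delta\rceil}$ gap formulas with common parameters, at most one of them satisfiable. On $\Omega=[m]\times E$, put
$$\tilde\rho(S)=(1+\theta)^{\#\{i:\,A_{\phi_i}(S_i)=\tau\}},\qquad\rho(S)=\min_{Z\supseteq S}\tilde\rho(Z),\qquad\mathbf c=1.$$
Theorem 2(c) gives $\rho\le\tilde\rho\le(1+\theta)\rho$. A set whose blocks are all large costs $1$. A set whose blocks are all small costs at least $(1+\theta)^{m-1}$, and $m-1>m/2\ge n^{1-\delta}$. The last two steps of the proof of Theorem 5 now apply, with blocks $S_k=X_k$. ∎

## 6 Conclusion

Approximating a routing cost and approximating its independence system are different computational tasks unless NP = RP. A solver with error $n^{-1-\delta}$ gives an almost exact hereditary test, while error $n^{-1+\delta}$ can leave a constant over-budget. Algorithms that require an independence oracle therefore cannot, in general, be supplied with one that is as accurate as the routing solver.

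The constant $\varepsilon_0$ is small and not optimized, and the hard classes are defined by a promise on the formulas. It remains open whether a class with a single depot can have a PTAS on all item sets and still force a constant over-budget.
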